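# A Short Correctness Proof for Rewriting LARS⁺ into Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Urbani, Krötzsch and Eiter that query answering in the stream reasoning language LARS⁺ reduces to query answering with existential rules. We give a shorter proof for all programs, queries and data streams. It interprets the auxiliary predicates directly by their intended meaning and needs one induction, on the window size. The rewriting requires two boundary corrections, without which the published statement fails: window sizes are capped at the horizon, and the windows of the query are taken into account. Half of our only lemma also gives a direct proof that the skolem chase terminates for temporally weakly acyclic programs over finite, null-free data streams.

## 1 Introduction

Reasoning over streams calls for rules that inspect recent data, and LARS (Beck, Dao-Tran, and Eiter 2018) provides window operators for this purpose. For instance, the rule $\boxplus^3\Box\,\mathsf{hot}(X)\to\mathsf{alarm}(X)$ fires if a device is hot now and was hot at the three preceding time points. Existential rules add the ability to introduce unknown objects, as in $\mathsf{alarm}(X)\to\exists Y.\mathsf{ticket}(X,Y)$.

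Urbani, Krötzsch, and Eiter (2022), henceforth UKE, combine both features in the language LARS⁺. Their central result, Theorem 1, says that a rewriting into existential rules preserves query entailment. Their Theorem 4 adds that the chase terminates on the rewriting if the program is temporally weakly acyclic.

Related encodings translate plain LARS into answer set programs (Beck, Eiter, and Folie 2017) and into Temporal Datalog (Mantenoglou 2026). They unroll each window and have no existential rule heads. Lanzinger et al. (2023) add existential rules to a different language, DatalogMTL. We know of no proof of UKE's two theorems other than the original ones.

The original proof of Theorem 1 closes a stream under the auxiliary rules of the rewriting, analyses this closure, and shrinks arbitrary models to such closures. We avoid the closure. The window predicates are names for formulas that occur only in bodies and queries. It therefore suffices that their intended interpretation satisfies the auxiliary rules, and that every model contains the intended facts. This principle is familiar from the polarity-based clause form translation of Plaisted and Greenbaum (1986).

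Our contributions are as follows:

- We prove UKE's Theorem 1 from one elementary lemma about intervals. Two boundary corrections to the rewriting are needed, as we show by counterexamples. They change nothing if no window exceeds the horizon and no query window exceeds the largest program window.
- We prove UKE's Theorem 4, for finite null-free data streams, by exhibiting a finite set that the chase cannot leave. This argument applies to both the corrected and the original rewriting.

Neither proof relies on an earlier result.

## 2 LARS⁺

We recall the language of UKE over a finite set of predicates.

**Syntax.** *Abstract terms* are abstract variables, constants and nulls. *Time terms* are time variables and natural numbers. An *arithmetic atom* is $t_1\le t_2$ or $t_1=t_2+t_3$ for time terms $t_i$. A *simple atom* is $p(\mathbf u)$ with abstract terms $\mathbf u$, where $\top$ counts as a nullary predicate. A *LARS⁺ atom* is an arithmetic atom or one of
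$$b,\qquad @_T\,b,\qquad \boxplus^n@_T\,b,\qquad \boxplus^n\Diamond b,\qquad \boxplus^n\Box b,$$
where $b$ is a null-free simple atom, $T$ is a time term, and $n\in\mathbb N$.

**Definition 1.** A *rule* has the form $B\to\exists\mathbf z.H$. The body $B$ is a conjunction of LARS⁺ atoms, and the head $H$ is a conjunction of atoms $b$ or $@_T\,b$. The variables $\mathbf z$ are abstract and do not occur in $B$. All other variables of $H$ occur in $B$ and form the *frontier*. A *program* is a finite set of rules.

**Semantics.** A *stream* $S$ has a timeline $\mathbf T_S=[0,h_S]\subset\mathbb N$ and specifies which ground simple atoms *hold at* each $s\in\mathbf T_S$. The atom $\top$ holds throughout $\mathbf T_S$, and nothing holds outside it. A *data stream* lists only atoms whose predicates occur in no rule head. The *window* of size $n$ at time $c$ is
$$W(n,c)=\{s\in\mathbb N\mid c-n\le s\le c\}.$$
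Ground arithmetic atoms have their usual meaning. For $c\in\mathbf T_S$ and ground $b$, we have:

| $S,c\models$ | if |
|---|---|
| $b$ | $b$ holds at $c$ |
| $@_s\,b$ | $b$ holds at $s$ |
| $\boxplus^n@_s\,b$ | $s\in W(n,c)$ and $b$ holds at $s$ |
| $\boxplus^n\Diamond b$ | $b$ holds at some $s\in W(n,c)$ |
| $\boxplus^n\Box b$ | $b$ holds at every $s\in W(n,c)$ |

UKE print the timeline of a window as $[0,c]$. Their examples and proofs use $W(n,c)$, which is the standard LARS window, and we follow that usage.

A *match* of a conjunction on $S$ at $c$ is a sort-preserving ground substitution that sends time variables into $\mathbf T_S$ and makes every conjunct true at $c$. A rule is *in scope* for a timeline if all time points written in its head belong to that timeline.

**Definition 2.** A stream $S$ is a *model* of a program $P$ if, for each rule of $P$ in scope for $\mathbf T_S$ and each $c\in\mathbf T_S$, every match of the body at $c$ extends to a match of the head at $c$. It is a model of a data stream $D$ if $\mathbf T_D\subseteq\mathbf T_S$ and every atom that holds at a time point in $D$ also holds there in $S$.

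## 3 Query Answering with LARS⁺

**Definition 3.** A *Boolean conjunctive query* (BCQ) $q$ is an existentially closed conjunction of LARS⁺ atoms. We write $P,D,t\models q$ if $q$ has a match at $t$ on every model of $P$ and $D$.

Fix $P$, $q$, and a data stream $D$ on $\mathbf T=[0,h]$. Put $\hat n=\min(n,h)$. Let $m$ be the largest $\hat n$ such that $\boxplus^n$ occurs in $P$ or $q$, or $0$ if there is none. Thus $m\le h$.

The rewriting $\mathsf{rew}(P)$ is obtained in five steps.

**(1)** Replace each $\boxplus^n\Diamond b$ by $\boxplus^n@_T\,b$ with a fresh variable $T$.

**(2)** For each predicate $p$, introduce predicates $\mathsf{Box}_p$ and $\mathsf{At}_p$. UKE call them $[\![\boxplus\Box\,p]\!]$ and $[\![\boxplus @\,p]\!]$.

**(3)** Keep the arithmetic atoms. With a fresh variable $C$ for the current time, rewrite the other atoms as follows:

| $\alpha$ | $\mathsf{rew}(\alpha)$ |
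|---|---|
| $p(\mathbf u)$ | $\mathsf{Box}_p(\mathbf u,0,C)$ |
| $@_T\,p(\mathbf u)$ | $\mathsf{Box}_p(\mathbf u,0,T)$ |
| $\boxplus^n\Box\,p(\mathbf u)$ | $\mathsf{Box}_p(\mathbf u,\hat n,C)$ |
| $\boxplus^n@_T\,p(\mathbf u)$ | $\mathsf{At}_p(\mathbf u,\hat n,T,C)$ |

**(4)** Add $\mathsf{Box}_\top(0,C)$ to each body in which $C$ does not occur.

**(5)** Add the following *auxiliary rules* for every $p$, including $\top$:
$$
\begin{aligned}
0\le C&\to\mathsf{Box}_\top(0,C)&&\text{(A1)}\\
\mathsf{Box}_p(\mathbf X,0,0)&\to\mathsf{Box}_p(\mathbf X,m,0)&&\text{(A2)}\\
\mathsf{Box}_p(\mathbf X,N',C)\wedge N'{=}N{+}1&\to\mathsf{Box}_p(\mathbf X,N,C)&&\text{(A3)}\\
\mathsf{Box}_p(\mathbf X,N,C)\wedge\mathsf{Box}_p(\mathbf X,0,C')\wedge N'{=}N{+}1\wedge N'{\le}m\wedge C'{=}C{+}1&\to\mathsf{Box}_p(\mathbf X,N',C')&&\text{(A4)}\\
\mathsf{Box}_p(\mathbf X,0,C)&\to\mathsf{At}_p(\mathbf X,0,C,C)&&\text{(A5)}\\
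\mathsf{At}_p(\mathbf X,N,T,C)\wedge N'{=}N{+}1\wedge N'{\le}m\wedge I{\le}1\wedge C'{=}C{+}I&\to\mathsf{At}_p(\mathbf X,N',T,C')&&\text{(A6)}
\end{aligned}
$$

The query $\mathsf{rew}(q,t)$ results from applying steps (1) and (3) to $q$, adding $C\le t\wedge t\le C$, and closing existentially. The set $\mathsf{rew}(D)$ consists of the facts $\mathsf{Box}_p(\mathbf a,0,s)$ for the atoms $p(\mathbf a)$ that $D$ lists at time $s$.

A *$\mathbf T$-match* in a set $F$ of facts sends time variables into $\mathbf T$, makes the arithmetic atoms true, and maps all other atoms into $F$. The set $F$ *satisfies* a rule if every $\mathbf T$-match of the body extends to the head. As in Definition 2, rules that are not in scope for $\mathbf T$ are ignored. We write $\mathsf{rew}(P)\cup\mathsf{rew}(D)\models_{\mathbf T}q'$ if $q'$ has a $\mathbf T$-match in every $F\supseteq\mathsf{rew}(D)$ that satisfies $\mathsf{rew}(P)$.

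This rewriting differs from UKE's in two details: they compute $m$ from $P$ alone, and they use $n$ in place of $\hat n$. The cap $\hat n$ does appear in their complexity appendix, as a normalisation. Each detail matters for correctness.

**Example 1.** Let $\mathbf T=[0,1]$, and let the nullary atom $p$ hold at $0$ and $1$ in $D$. In both cases below $P,D,1\models q$, but the uncorrected rewriting misses the entailment.

- Let $P=\emptyset$ and $q=\boxplus^1\Box p$. If $m$ is computed from $P$ alone, then $m=0$, and the required fact $\mathsf{Box}_p(1,1)$ has no derivation.
- Let $P=\{\boxplus^2\Box p\to g\}$ and $q=g$. Without the cap, deriving $\mathsf{Box}_g(0,1)$ requires $\mathsf{Box}_p(2,1)$. Rules (A3) and (A4) cannot produce size $2$, since $N$ and $N'$ range over $\mathbf T$. Rule (A2) can produce it only at time $0$.

With these corrections, UKE's Theorem 1 holds in full generality.

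**Theorem 1.** *Let $P$ be a program, $q$ a BCQ, $D$ a data stream on $\mathbf T$, and $t\in\mathbf T$. For the rewriting above,*
$$P,D,t\models q\quad\text{iff}\quad\mathsf{rew}(P)\cup\mathsf{rew}(D)\models_{\mathbf T}\mathsf{rew}(q,t).$$

The proof, in Appendix A, uses two explicit maps between streams and sets of facts.

**Definition 4.** For a stream $S$, let $S^\sharp$ be the set of true window facts. That is, for $n\le m$ and $c\in\mathbf T_S$,
$$
\begin{aligned}
\mathsf{Box}_p(\mathbf a,n,c)\in S^\sharp&\quad\text{iff}\quad S,c\models\boxplus^n\Box\,p(\mathbf a),\\
\mathsf{At}_p(\mathbf a,n,s,c)\in S^\sharp&\quad\text{iff}\quad S,c\models\boxplus^n@_s\,p(\mathbf a),
\end{aligned}
$$
and $S^\sharp$ contains nothing else. For a set $F$ of facts, let $F^\flat$ be the stream on $\mathbf T$ in which $p(\mathbf a)\ne\top$ holds at $s\in\mathbf T$ iff $\mathsf{Box}_p(\mathbf a,0,s)\in F$.

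**Lemma 1.**

*(a) If $\mathbf T\subseteq\mathbf T_S$, then $S^\sharp$ satisfies the auxiliary rules.*

*(b) If $F$ satisfies the auxiliary rules, then $(F^\flat)^\sharp\subseteq F$.*

Part (a) gives the "if" direction of Theorem 1, and part (b) gives the "only if" direction.

## 4 Decidability

Entailment with existential rules is undecidable in general, but a terminating chase decides it. We use the *skolem chase* (Marnette 2009) in UKE's formulation.

Applying a rule $r$ to a $\mathbf T$-match $\sigma$ of its body adds the instantiated head. Each existential variable $Z$ becomes the null $\nu^{r,Z}_{\mathbf y\sigma}$, where $\mathbf y$ is the frontier of $r$. The chase starts with $F_0=\mathsf{rew}(D)$ and obtains $F_{i+1}$ from $F_i$ by performing all such applications. It *terminates* if $F_{i+1}=F_i$ for some $i$. For the termination result below, it is immaterial whether out-of-scope rules are skipped.

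The *dependency graph* of a rule set (Fagin et al. 2005) has the predicate positions $\langle p,i\rangle$ as nodes. Each body position of a frontier variable $Y$ of a rule has

- a *normal* edge to every head position of $Y$ in that rule, and
- a *special* edge to every head position of an existential variable in that rule.

The rule set is *weakly acyclic* if no cycle contains a special edge.

UKE apply this test after moving time into the predicate names. Assume that step (1) has been performed. The *anchor* of a non-arithmetic atom is $T$ if the atom contains $@_T$, and $C$ otherwise.

**Definition 5.** Let $r\in P$, and let $\tau$ map $C$ and the time variables of $r$ into $\mathbf T$ so that the arithmetic atoms of $r$ are true. The rule $r_\tau$ omits the arithmetic atoms and replaces every other atom, with simple atom $p(\mathbf u)$ and anchor $A$, by $p_{A\tau}(\mathbf u)$. The set of all rules $r_\tau$ is $\mathsf{tfgrnd}_{\mathbf T}(P)$. If it is weakly acyclic, then $P$ is *temporally weakly acyclic* over $\mathbf T$.

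UKE build this set in stages, by removing windows, rewriting, grounding time, and renaming predicates. Their variable $N$ for the evaluation time is our $C$. The two sets agree up to $\top$-atoms, which have no positions, and auxiliary rules, which could only add edges.

**Theorem 2.** *If $P$ is temporally weakly acyclic over $\mathbf T$, then the skolem chase terminates on $\mathsf{rew}(P)$ and $\mathsf{rew}(D)$ for every finite, null-free data stream $D$ on $\mathbf T$. This also holds for UKE's uncorrected rewriting.*

This is UKE's Theorem 4, with the usual assumptions on the input of a chase made explicit. The proof, in Appendix B, defines a finite stream $M$ and shows that the chase stays inside $M^\sharp$. The bound that defines $M$ comes from the rank argument of Fagin et al. (2005), in the term-depth form used, e.g., by Calautti, Gottlob, and Pieris (2022).

## 5 Discussion and Conclusion

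Like UKE's proof of Theorem 1, ours transfers models in both directions and reads a stream off the facts of size zero. The derivations in Lemma 1(b) also follow theirs. The saving comes from replacing their deductive closure $\eta(S)$ by the explicit set $S^\sharp$, which removes three steps.

- **The case analysis of query atoms.** UKE relate $S$ to $\eta(S)$ separately for each form of atom. For $S^\sharp$, the correspondence holds by definition.
- **The minimality argument.** UKE appeal to minimality to see that $\eta(S)$ contains no unintended facts, which in full detail is an induction on derivations. We only check that each auxiliary rule expresses a true statement about intervals.
- **The normalisation of models.** UKE shrink an arbitrary model to one of the form $\eta(S)$ and need the result to be a model again. We use only the inclusion $(F^\flat)^\sharp\subseteq F$.

For termination, UKE pass through their Theorem 3, three lemmas that transfer the chase between rule sets, and the termination theorem for weakly acyclic rules. Our proof replaces this chain by one closure check.

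**Conclusion.** Correctness of the rewriting and termination of the chase both follow from interpreting the window predicates as intended. We have not revisited UKE's other results, such as their complexity bounds.

## A Proofs for Section 3

Step (1) only names the witness of $\Diamond$, and step (4) amounts to adding $\top$ to a body. Neither changes the meaning of a rule or query. We may thus assume that $P$ and $q$ contain no $\Diamond$, that rules are rewritten atom by atom, and that $C$ occurs in every rewritten body.

We have $W(0,s)=\{s\}$, and $W(n,c)=W(\hat n,c)$ for $c\le h$. Hence, if $\mathbf T\subseteq\mathbf T_S$ and $\sigma$ is a ground substitution with $C\sigma\in\mathbf T$, Definition 4 says that every non-arithmetic atom $\alpha$ of $P$ or $q$ satisfies
$$S,C\sigma\models\alpha\sigma\quad\text{iff}\quad\mathsf{rew}(\alpha)\sigma\in S^\sharp.\tag{$*$}$$

**Proof of Lemma 1.** (a) In each auxiliary rule with a matched body, the head has size at most $m$ and time in $\mathbf T$. The head is then true for the following reason:

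| Rule | Reason |
|---|---|
| (A1) | $\top$ holds throughout $\mathbf T$ |
| (A2) | $W(m,0)=W(0,0)$ |
| (A3) | $W(n,c)\subseteq W(n+1,c)$ |
| (A4) | $W(n+1,c+1)=W(n,c)\cup W(0,c+1)$ |
| (A5) | $c\in W(0,c)$ |
| (A6) | $W(n,c)\subseteq W(n+1,c+i)$ for $i\in\{0,1\}$ |

(b) We show by induction on $n\le m$ that every fact of size $n$ in $(F^\flat)^\sharp$ lies in $F$. As $m\le h$, all values given to time variables below are in $\mathbf T$.

For $n=0$, the $\mathsf{Box}$-facts lie in $F$ by the definition of $F^\flat$, or by (A1) for $\top$. The $\mathsf{At}$-facts then follow by (A5). Now let $n>0$.

- For $\mathsf{Box}_p(\mathbf a,n,c)$ with $c>0$, both $\mathsf{Box}_p(\mathbf a,n-1,c-1)$ and $\mathsf{Box}_p(\mathbf a,0,c)$ are true in $F^\flat$. They lie in $F$ by induction, and (A4) applies.
- For $\mathsf{Box}_p(\mathbf a,n,0)$, we have $\mathsf{Box}_p(\mathbf a,0,0)\in F$. Apply (A2) once and (A3) $m-n$ times.
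- For $\mathsf{At}_p(\mathbf a,n,s,c)$, let $i=0$ if $s=c$, and $i=1$ otherwise. Then $s\in W(n-1,c-i)$. So $\mathsf{At}_p(\mathbf a,n-1,s,c-i)\in F$ by induction, and (A6) applies. ∎

**Proof of Theorem 1.** (If.) Let $S$ be a model of $P$ and $D$, so that $\mathbf T\subseteq\mathbf T_S$. The set $S^\sharp$ contains $\mathsf{rew}(D)$ and satisfies the auxiliary rules by Lemma 1(a).

Let $r\in P$ be in scope for $\mathbf T$, and hence for $\mathbf T_S$. By $(*)$, a $\mathbf T$-match $\sigma$ of its rewritten body in $S^\sharp$ is a match of its body on $S$ at $C\sigma$. This match extends to the head of $r$, and by $(*)$ the extension maps the rewritten head into $S^\sharp$. Thus $S^\sharp$ satisfies $\mathsf{rew}(P)$.

By assumption, $\mathsf{rew}(q,t)$ therefore has a $\mathbf T$-match in $S^\sharp$. It sends $C$ to $t$, so by $(*)$ it is a match of $q$ on $S$ at $t$.

(Only if.) Let $F\supseteq\mathsf{rew}(D)$ satisfy $\mathsf{rew}(P)$, and put $S=F^\flat$, which is a model of $D$. By $(*)$ and Lemma 1(b), every match of a body or of $q$ on $S$ at $c$, extended by $C\mapsto c$, is a $\mathbf T$-match of the rewritten atoms in $F$.

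For the body of a rule in scope, this $\mathbf T$-match extends to the rewritten head in $F$. The head consists of facts $\mathsf{Box}_p(\mathbf a,0,s)$ with $s\in\mathbf T$, and for each of them $p(\mathbf a)$ holds at $s$ in $F^\flat$. Thus $S$ is a model of $P$.

By assumption, $q$ therefore has a match on $S$ at $t$. As just noted, this gives a $\mathbf T$-match of $\mathsf{rew}(q,t)$ in $F$. ∎

## B Proofs for Section 4

We use only $(*)$ and Lemma 1(a). Neither needs $m\le h$, and for the atoms of $P$, $(*)$ also holds without the cap when $m$ is the largest window size in $P$. The following proof thus covers the uncorrected rewriting too.

**Proof of Theorem 2.** Consider the terms generated from the constants of $P$ and $D$ and the numbers in $\mathbf T$ by forming nulls $\nu^{r,Z}_{\mathbf a}$ for rules $r\in\mathsf{rew}(P)$. Constants and numbers have *depth* $0$. The depth of $\nu^{r,Z}_{\mathbf a}$ is one more than the largest depth in $\mathbf a$, or $1$ if $\mathbf a$ is empty. There are finitely many terms of each depth.

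For a position $\pi$, let $\ell(\pi)$ be one more than the largest number of special edges on a path ending at $\pi$ in the dependency graph of $\mathsf{tfgrnd}_{\mathbf T}(P)$. Positions outside the graph have $\ell(\pi)=1$. By weak acyclicity, no path repeats a special edge, so $\ell$ is finite. It does not decrease along normal edges, and it strictly increases along special edges.

Let $M$ be a stream whose timeline contains $\mathbf T$ and all time points written in $P$, and in which
$$p(a_1,\dots,a_k)\text{ holds at }s\in\mathbf T_M\quad\text{iff}\quad\mathrm{depth}(a_i)\le\ell(\langle p_s,i\rangle)\text{ for all }i.$$
Then $M^\sharp$ is finite and contains $\mathsf{rew}(D)$. It suffices to show that no rule application leads out of $M^\sharp$. For the auxiliary rules, this is Lemma 1(a).

Let $\sigma$ be a $\mathbf T$-match in $M^\sharp$ of the rewritten body of $r\in P$. Its restriction $\tau$ to the time variables defines a rule $r_\tau\in\mathsf{tfgrnd}_{\mathbf T}(P)$. By $(*)$, and since $c\in W(n,c)$, the simple atom inside each non-arithmetic body atom holds in $M$ at its anchor under $\sigma$. Hence
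$$\mathrm{depth}(Y\sigma)\le\ell(\pi)\quad\text{whenever }Y\text{ occurs at position }\pi\text{ in the body of }r_\tau.$$

Now consider the term that the application places at a head position $\pi'$ of $r_\tau$.

- A constant has depth $0$.
- A frontier variable $Y$ has a body position $\pi$ with a normal edge to $\pi'$. So $\mathrm{depth}(Y\sigma)\le\ell(\pi)\le\ell(\pi')$.
- For an existential variable, every abstract frontier variable $Y$ has a body position $\pi$ with a special edge to $\pi'$. So $\mathrm{depth}(Y\sigma)\le\ell(\pi)<\ell(\pi')$. Time values have depth $0$ and $\ell(\pi')\ge1$, so the new null has depth at most $\ell(\pi')$.

Thus each instantiated head atom holds in $M$ at its anchor, and the added facts lie in $M^\sharp$. The increasing sequence $F_0\subseteq F_1\subseteq\cdots$ stays in this finite set and must become stationary. ∎
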